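# Chained Boosting Bounds by a Single Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the risk bound of Shelton, Huie, and Kan for boosted chains of stopping decisions. The sum in their margin loss is changed to a maximum, and the training examples are then exchanged for Gaussian noise one at a time. A single induction controls both the complexity term and the failure probability. The proof uses no ghost sample or Rademacher variables, and quotes no contraction, comparison, or concentration theorem. It gives the full theorem with an explicit constant, and lowers the dependence on the number of stages from quadratic to linear.

## 1 Pipelined Risk

An inspector on a production line may discard a part after any of several tests. A face detector may abandon an image patch after any of several increasingly detailed looks. Chained boosting [1] learns such stopping rules jointly from past examples, and one would like to know that a chain which was cheap on those examples will stay cheap on new ones.

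Theorem 3 of [1] gives this guarantee. Its proof splits the loss into one term per stopping point and passes through five results on Rademacher and Gaussian complexities, one of which rests on Slepian's inequality.

A part, however, stops only once. Its cost is therefore bounded by the largest of these terms, and the chain need not be split at all. What remains is an inequality about one example, which we prove directly and apply $n$ times.

### 1.1 Problem Formulation

We keep the setting of [1]. An example $z=(x,c)$ has features $x_1,\dots,x_s$, one set per stage, and costs $c_1,\dots,c_{s+1}\in[0,1]$. The training examples $z^1,\dots,z^n$ are independent copies of $z$, and $\hat E_n$ denotes the average over them.

Stage $i$ has a class $\mathcal H_i$ of base classifiers with values in $\{-1,+1\}$. Its score $g_i$ is a convex combination of these, the positive boosting weights having been scaled to total 1. Write $g(x)=(g_1(x_1),\dots,g_s(x_s))$, and let $\mathcal G$ be the set of all such $g$. Suprema over $g$ range over $\mathcal G$.¹

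With the convention $g_{s+1}\equiv1$, the chain $f$ defined by $g$ halts at the first stage $\tau$ whose score is positive. It pays $L(f(x),c)=c_\tau$.

Fix a margin $\theta>0$ and let $b_\theta(t)=\max(\min(1,1+t/\theta),0)$. The margin loss of [1] is

$$\phi_\theta(f(x),c)=\sum_{i=1}^{s+1}c_iB_i,\qquad B_i=\min\{b_\theta(g_i(x_i)),\,b_\theta(-g_{i-1}(x_{i-1})),\dots,b_\theta(-g_1(x_1))\}.$$

## 2 Replacement Solution

### 2.1 Maximum Loss

Define

$$\psi_g(z)=\max_{1\le i\le s+1}c_iB_i .$$

Since $b_\theta=1$ on $[0,\infty)$, the halting stage has $B_\tau=1$. Every $c_iB_i$ lies in $[0,1]$, so

$$0\le L(f(x),c)\le\psi_g(z)\le\min\{1,\phi_\theta(f(x),c)\}. \tag{1}$$

If no score moves by more than $\varepsilon$, then no value of $b_\theta$ moves by more than $\varepsilon/\theta$. Minima, maxima, and multiplication by $c_i$ preserve this property. Hence, in the Euclidean norm,

$$\psi_g(z)-\psi_{g'}(z)\le\frac1\theta\|g(x)-g'(x)\|. \tag{2}$$

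### 2.2 Single Example

Let $\gamma$ be a standard Gaussian vector in $\mathbb R^s$, independent of $z$. Define the deviation and the noise of the example by

$$D(g)=E[\psi_g]-\psi_g(z),\qquad N(g)=\frac{\sqrt{2\pi}}{\theta}\,\gamma\cdot g(x).$$

We claim that for every fixed bounded function $A:\mathcal G\to\mathbb R$,

$$E\sup_g\,[A(g)+D(g)]\le E\sup_g\,[A(g)+N(g)]. \tag{3}$$

Put $U_\pm(z)=\sup_g[\frac12A(g)\pm\psi_g(z)]$. We show that $E[U_++U_-]$ lies between the two sides.

For the left side, it is enough to note that every $g$ satisfies

$$A(g)+D(g)=E\left[\tfrac12A(g)+\psi_g\right]+\left[\tfrac12A(g)-\psi_g(z)\right]\le E[U_+]+U_-(z).$$

For the right side, fix $z$ and two candidates $g,g'$. Select the one with the larger noise, tossing a fair coin in a tie. By the symmetry of $\gamma$, each is selected with probability $\frac12$. Because $E|\gamma\cdot v|=\sqrt{2/\pi}\,\|v\|$, the selected noise has mean $\frac12E_\gamma|N(g)-N(g')|=\|g(x)-g'(x)\|/\theta$. The supremum is at least the value at the selected candidate, so Equation 2 gives

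$$E_\gamma\sup\,[A+N]\ge\tfrac12A(g)+\tfrac12A(g')+\psi_g(z)-\psi_{g'}(z).$$

The supremum of this lower bound over $g$ and $g'$ is $U_+(z)+U_-(z)$. Averaging over $z$ proves Equation 3.

## 3 Performance Bounds

We measure the base classes with the same normalization as [1].

**Definition 1.** *Let $\gamma^1,\dots,\gamma^n$ be independent copies of $\gamma$, independent of the training set. The* Gaussian complexity *of $\mathcal H_i$ is*

$$G_n(\mathcal H_i)=E\left[\sup_{h\in\mathcal H_i}\frac1n\left|\sum_{l=1}^n\gamma_i^l\,h(x_i^l)\right|\right].$$

**Theorem 2.** *In the setting of Section 1.1, let $0<\delta<1$. With probability at least $1-\delta$, every $g\in\mathcal G$ satisfies*

$$E[L(f(x),c)]\le\hat E_n[\phi_\theta(f(x),c)]+\frac{\sqrt{2\pi}}{\theta}\sum_{i=1}^sG_n(\mathcal H_i)+\sqrt{\frac{2\ln\frac1\delta}{n}}. \tag{4}$$

*In particular, since $i+1\ge2$, Theorem 3 of [1] holds with $k=\sqrt{\pi/2}$:*

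$$E[L(f(x),c)]\le\hat E_n[\phi_\theta(f(x),c)]+\frac k\theta\sum_{i=1}^s(i+1)G_n(\mathcal H_i)+\sqrt{\frac{8\ln\frac2\delta}{n}}.$$

*Proof.* Let $D^l$ and $N^l$ be the deviation and noise formed from $(z^l,\gamma^l)$, and let $E_m$ denote expectation given $z^1,\dots,z^m$. For $0\le m\le n$, set

$$M_m=E_m\sup_g\left[\sum_{l\le m}D^l(g)+\sum_{l>m}N^l(g)\right].$$

At the two ends,

$$M_n=n\sup_g\left(E[\psi_g]-\hat E_n[\psi_g]\right),\qquad M_0\le n\,\frac{\sqrt{2\pi}}{\theta}\sum_{i=1}^sG_n(\mathcal H_i). \tag{5}$$

The inequality holds because the total noise is a sum of one linear function of each $g_i$, and a linear function has the same supremum on $\mathcal H_i$ as on its convex hull.

For $m\ge1$, condition on all pairs $(z^l,\gamma^l)$ with $l\ne m$ and apply Equation 3 with $A=\sum_{l<m}D^l+\sum_{l>m}N^l$. Taking $E_{m-1}$ gives $E_{m-1}M_m\le M_{m-1}$.

Since $0\le\psi_g\le1$, changing $z^m$ moves $M_m$ by at most 1. Thus $Y=M_m-E_{m-1}M_m$ lies in $[-1,1]$ and has $E_{m-1}Y=0$. For $\lambda>0$, convexity gives $e^{\lambda Y}\le\cosh\lambda+Y\sinh\lambda$, and so

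$$E_{m-1}e^{\lambda M_m}\le e^{\lambda M_{m-1}}\cosh\lambda\le e^{\lambda M_{m-1}+\lambda^2/2}.$$

By induction, $Ee^{\lambda M_n}\le e^{\lambda M_0+n\lambda^2/2}$. With $\lambda=\sqrt{2\ln(1/\delta)/n}$, Markov's inequality yields

$$P(M_n>M_0+n\lambda)\le e^{-n\lambda^2/2}=\delta .$$

Outside this event, Equations 5 and 1 give Equation 4. $\square$

Every stage has the same coefficient in Equation 4, so the bound grows linearly with the length of the chain. The hypothesis in [1] that each $\mathcal H_i$ is closed under negation was not needed.

## 4 Related Work

The proof in [1] quotes four results of Bartlett and Mendelson [2]: a Rademacher risk bound, a comparison of Rademacher with Gaussian complexity, a Gaussian composition theorem based on Slepian's inequality, and invariance under convex hulls. It also removes the costs with a lemma of Meir and Zhang [3]. Of these, only the observation about convex hulls is used here.

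The maximum also settles two points in that proof. First, summing over stopping points counts $G_n(\mathcal H_i)$ a total of $s+2-i$ times, which gives the stated weights $i+1$ in reverse order. Equation 4 implies the bound with either ordering. Second, the quoted risk bound is for losses in $[0,1]$, whereas $\phi_\theta=\sum_ic_i$ when all $s$ scores vanish. The loss $\psi_g$ has the required range. A cost-weighted maximum of this kind appears in the multiplicative margin loss of Cortes, Kuznetsov, Mohri, and Yang [4] for structured prediction.

The closest argument to ours is Maurer's proof of the vector contraction inequality [5], which extends the method of [3] and already avoids Slepian's inequality. A similar lemma was found independently in [4]. We owe to [3, 5] the comparison of two candidates in the presence of an arbitrary offset $A$, and to [5] the use of $E|\gamma\cdot v|$ in that comparison.

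The shortest route we know from existing tools would combine Maurer's inequality with the standard Rademacher risk bound. That route still needs a step like Section 2.1, because the range and Lipschitz constant of $\phi_\theta$ grow with $s$. Written out, it then makes three separate passes over the sample: a martingale argument for concentration, a symmetrization with a ghost sample and random signs, and an induction for contraction.

Our proof makes one pass. Equation 3 compares the deviation itself with Gaussian noise, and the line that splits $A$ in half takes the place of symmetrization. The replacement can then be done inside the martingale argument. The constant $\sqrt{2\pi}$ is the same as the longer route gives.

The other ingredients also have precedents. Exchanging summands for Gaussians one at a time is Lindeberg's method [6], and the exponential moment estimate is that of Hoeffding and Azuma [7, 8]. The quantities $M_m$, with an observed past and a simulated future, resemble the random-playout relaxations of Rakhlin, Shamir, and Sridharan [9]. The use of ramp losses and convex hulls for a single boosted classifier follows Koltchinskii and Panchenko [10]. Khribch and Chérief-Abdellatif [11] also avoid symmetrization in a contraction principle, for sums with centered scalar coefficients under a tail bound.

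Foster and Rakhlin [12] prove a contraction inequality with square-root dependence on the number of coordinates. It involves logarithmic factors and worst-case complexities, so it leads to a different bound from the distribution-dependent one considered here.

## 5 Conclusions

The risk bound for chained boosting follows from one change of loss, one inequality for a single example, and one induction. The stopping rule enters only through Equations 1 and 2. The same proof therefore covers any way of combining $s$ boosted scores whose cost is dominated by a $[0,1]$-valued loss satisfying Equation 2.

## Footnotes

¹ As usual, suprema are assumed measurable. This is automatic for those used in Theorem 2 when the $\mathcal H_i$ are countable, since rational weights then suffice.
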